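\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,paralist,booktabs}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\OTR}{\textsc{OTR}}

\title{Minimax-Optimal Requesting in Non-Stationary Decentralized Edge Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $J$ clients that pull updates through $K$ shared access nodes, each of which refreshes its cache at random when requested. The clients cannot observe one another, and the refresh probabilities are unknown, time-varying, and at least $\rho$. Earlier learning guarantees for this network concern the one-step reward of a single client. We treat the original objective, the age of information averaged over all clients. Our benchmark is the best history-dependent decentralized policy that knows all refresh probabilities in advance. Under $S$ abrupt changes and gradual variation $V$, neither of which is known, we achieve regret
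$\tilde{\cO}\big(\sqrt J\,[\rho^{-3/2}\sqrt{K(S+1)T}+\rho^{-5/3}(KV)^{1/3}T^{2/3}]\big)$
over $T$ slots, without client identities, shared randomness, or a side channel. For every fixed $J<K$, a lower bound matches the dependence on $K,\rho,S,V,T$ up to logarithmic factors. The proof rests on a variance bound for optimal team policies with unlimited memory. We also determine the optimal age within a factor $3/2$ for all refresh probabilities, and exactly for identical nodes. This yields a computationally efficient learner with the same approximation factor. It also shows that the myopic oracle previously used as a benchmark can lose a factor approaching $\min\{J,K\}$.
\end{abstract}

\section{Introduction}

Monitoring and control applications act on the most recent data they hold. Their performance is therefore commonly measured by the age of information (AoI), the time since those data were generated~\cite{survey}. In an edge network, clients obtain data from nearby access nodes (ANs). An AN has limited resources, so it answers some requests with a new packet from the server and the others from its cache. Each client must decide which AN to ask.

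Zhuang, Yang, and Chen~\cite{source} posed the problem of minimizing the average AoI in this network when the clients act separately and do not know how often the ANs refresh. The problem has four main difficulties. (i) \textit{Hidden state}: a client sees only the replies to its own requests. (ii) \textit{Positive externalities}: a request may refresh a cache that another client reads later. (iii) \textit{An implicit benchmark}: even with known statistics, the optimum solves a partially observed team problem, and we know no bound on the memory it needs. (iv) \textit{Non-stationarity}: the statistics may jump and drift by unknown amounts.

The approach of~\cite{source} replaces the average AoI by its one-slot reduction and extends the bandit analysis of~\cite{adr}. The resulting theorems concern one client whose mean rewards have a bounded number of abrupt changes. These rewards are proportional to the client's current age, so they typically jump in a constant fraction of the slots. Indeed, linear regret is reported in one of the experiments of~\cite{source}. Earlier, Chen, Li, and Yang~\cite{fran} optimized over stationary randomized policies with known statistics. Neither work identifies the optimum over general policies or shows that it can be learned.

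Regret in AoI has been studied for channel selection by one source~\cite{fatale,atay}, by colliding sources~\cite{prasad}, and under non-stationary channels~\cite{wang}. Channels, unlike ANs, store nothing for later readers. Sampling of sensors with hidden ages is studied in~\cite{shao}, with a single decision maker whose requests do not drive the refreshes. For a single learner, optimal adaptation to unknown changes is now well understood~\cite{adswitch,master,zhang}. These results do not directly apply to a team whose members hold different information and whose actions change the future state.

\subsection{Contributions}

\begin{compactenum}[(i)]
\item \textbf{The Optimal Age.} We bound the age distribution of every decentralized policy from below. A staggered round robin attains this bound when the best $\min\{J,K\}$ ANs are identical, and it is always within a factor $3/2$ in mean (Theorem~\ref{th:age}). The myopic oracle can be worse than optimal by a factor approaching $\min\{J,K\}$ (Corollary~\ref{cor:myopic}).

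\item \textbf{Stability of Optimal Team Policies.} The total cost of an optimal decentralized policy has variance linear in the horizon, however much memory the policy uses (Lemma~\ref{lem:variance}). This makes the policy robust to estimation errors.

\item \textbf{Minimax-Optimal Learning.} We give an algorithm that competes with the exact decentralized optimum under mixed abrupt and gradual changes (Theorem~\ref{th:upper}). It needs no assumption on the size or spacing of the changes. Its regret is optimal up to logarithms for each fixed number of clients (Theorem~\ref{th:lower}). The algorithm uses exhaustive planning. A variant that only sorts the ANs has the same regret against $3/2$ times the optimum (Theorem~\ref{th:fast}).
\end{compactenum}

To our knowledge, these are the first regret guarantees for the original multi-client objective of~\cite{source}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Time intervals consist of integers, and $|I|$ is the number of slots in $I$. The relative entropy between Bernoulli laws is $\kl(p,q)$. The symbols $\lesssim$ and $\cO(\cdot)$ hide constants that depend only on the number $\bar r$ in Assumption~\ref{as:rates}, and $\tilde{\cO}(\cdot)$ also hides powers of $\ln T$.

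Section~\ref{sec:model} states the model, and Section~\ref{sec:team} studies its optimum. Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:prelim} and~\ref{sec:main} give the regret bounds. Section~\ref{sec:num} evaluates examples, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Network Model}

We use the network of~\cite{source} with $J\ge1$ clients, $K\ge2$ ANs, and one server. With several servers, the results apply server by server to policies that handle the servers separately.

In slot $t\in[T]$, client $j$ sends one request to an AN $k_j(t)$, as in the experiments of~\cite{source}. The ANs in $\cB(t)=\{k_j(t):j\in[J]\}$ are \textit{busy}. Let $\gamma_k(t)$ be independent Bernoulli coins with means $r_k(t)$, which we call \textit{rates}. AN $k$ refreshes in slot $t$ if it is busy and $\gamma_k(t)=1$. The time stamp of its cached packet is then $\sigma_k(t)=t$. Otherwise $\sigma_k(t)=\sigma_k(t-1)$, with $\sigma_k(0)=0$. Every client that requested AN $k$ receives this packet and observes only its stamp.

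\begin{assumption}\label{as:rates}
The rate vectors $r(1),\dots,r(T)$ are fixed in advance and lie in $[\rho,\bar r]^K$. Here $\rho>0$ is a parameter and $\bar r\in[1/2,1)$ is a constant.
\end{assumption}

\subsection{Age of Information}

The ages at AN $k$ and client $j$ at the end of slot $t$ are
\[
g_k(t)=t+1-\sigma_k(t),\qquad h_j(t)=t+1-\max_{1\le s\le t}\sigma_{k_j(s)}(s),
\]
with $g_k(0)=h_j(0)=1$. Up to a shift in the index of the actions, these are the age processes of~\cite{source}. Every request returns a new packet with conditional probability at least $\rho$, so
\begin{equation}\label{eq:tail}
\Pr(h_j(t)>n)\le(1-\rho)^n .
\end{equation}

\subsection{Objectives and Policies}

In a \textit{decentralized policy}, $k_j(t)$ is an arbitrary function of $j$, $t$, the past observations of client $j$, and a random seed independent of the coins. The seed may be shared. Let $\cF_t$ be generated by the seed and all coins up to slot $t$. Define
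\[
H^\pi(T)=\frac1J\sum_{t=1}^T\sum_{j=1}^J\E[h_j(t)],\qquad H^*(T)=\inf_\pi H^\pi(T),\qquad R^\pi(T)=H^\pi(T)-H^*(T).
\]
The ratio $H^\pi(T)/T$ is the objective (P1) of~\cite{source}. The infimum is taken for the given rate sequence, so the benchmark knows all present and future rates. Our learners know only $K,T,\rho,\bar r$ and the slot number. They all run the same program with private randomness.

\section{From Myopic Rewards to the Team Optimum}\label{sec:team}

\subsection{The Optimal Age}

Consider a constant rate vector $r$, sorted so that $r_1\ge\dots\ge r_K$. Let $A^*(r)=\liminf_{T\to\infty}H^*(T)/T$ and $\bar m=\min\{J,K\}$. Put
\[
q_m=\prod_{k=1}^m(1-r_k),\qquad \lambda_n=\prod_{s=1}^n q_{\min\{s,\bar m\}},\qquad
\Phi(r)=\min_{m\in[\bar m]}\Big(\frac{m-1}{2}+\frac1{1-q_m}\Big).
\]
In the \textit{rotation} over a list of $m\le\bar m$ ANs, client $j$ requests entry $1+((j+t)\bmod m)$ in slot $t$. Such schedules are used in~\cite{prasad} to avoid collisions fairly. Here they keep all $m$ ANs busy and let each client collect the refreshes caused by the others.

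\begin{theorem}[Optimal decentralized age]\label{th:age}
For constant rates, the following hold.
\begin{compactenum}[(i)]
\item Every decentralized policy satisfies $\Pr(h_j(t)>n)\ge\lambda_n$ for all $j$ and $0\le n\le t$.
\item If $r_1=\dots=r_{\bar m}$, the rotation over these ANs attains equality for all such $j,n,t$.
\item In general,
\[
\max\Big\{\frac{2\Phi(r)+1}{3},\ \frac1{1-q_{\bar m}}\Big\}\le\sum_{n\ge0}\lambda_n\le A^*(r)\le\Phi(r).
\]
A rotation over the best $m$ ANs, with $m$ attaining $\Phi(r)$, has average age at most $\Phi(r)$.
\end{compactenum}
\end{theorem}

The proof is in Appendix~\ref{app:age}.

\subsection{The Myopic Oracle}

The oracle of~\cite{source} knows the state and sends each client to the AN with the largest expected one-slot age reduction. It is used there as a lower bound on the achievable age. With several clients, it need not be one.

\begin{corollary}\label{cor:myopic}
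If $r_1>r_2$, the myopic oracle has long-run average age $1/r_1$. The supremum of its ratio to $A^*(r)$ over positive rate vectors is $\min\{J,K\}$.
\end{corollary}

\begin{proof}
Suppose that $h_j=g_1\le g_k$ for all $j,k$, as holds initially. No cache is newer than a client's own packet, so the expected reduction at AN $k$ is $r_kh_j$. All clients therefore select AN $1$, and the relation persists. The average age is $1/r_1$. Theorem~\ref{th:age} gives
\[
\frac1{\bar mr_1}\le A^*(r)\le\frac{\bar m-1}2+\frac1{1-q_{\bar m}}.
\]
Now let the rates tend to zero while their ratios tend to one.
\end{proof}

\subsection{Restarted Problems and Their Stability}

For general rates we have no description of an optimal policy. We show instead that every optimal policy is stable. Set
\[
L=\lceil6\ln T\rceil,\qquad B=\lceil L/\rho\rceil,\qquad
c_s(t)=\frac1{JB}\sum_{j=1}^J\min\{h_j(t),\,t-s+1,\,B\}\in[0,1].
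\]
The \textit{restarted problem} on $I=(s,u]$ begins with all stamps equal to $s$ and has cost $C=\sum_{t\in I}c_s(t)$. The clients can execute a policy for this problem in the real network by replacing each observed stamp $\sigma$ with $\max\{\sigma,s\}$. Let $v(I)$ be the least value of $\E[C]$ over the finitely many deterministic decentralized policies. For constant rates $r$ and length $n$, write this value as $v_r(n)$.

\begin{lemma}[Variance of an optimal team policy]\label{lem:variance}
The restarted problems have the following properties.
\begin{compactenum}[(i)]
\item Every decentralized policy started at or before $s$ satisfies $\E[\sum_{t\in I}c_s(t)\mid\cF_s]\ge v(I)$.
\item Adjacent intervals satisfy $0\le v(I\cup I')-v(I)-v(I')\le B$. Hence $\alpha(r)=\lim_n v_r(n)/n$ exists, and
\begin{equation}\label{eq:fekete}
n\alpha(r)-B\le v_r(n)\le n\alpha(r).
\end{equation}
\item Every deterministic policy attaining $v(I)$ has $\Var(C)\le3B|I|$.
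\end{compactenum}
\end{lemma}

The \textit{trace} of a policy is the sequence of busy sets together with the coins of the busy ANs. For a deterministic policy, it determines $C$.

\begin{lemma}[Change of rates]\label{lem:transfer}
Fix a deterministic policy for a restarted problem of length $n$. Let $P$ and $Q$ be the laws of its trace under rate sequences $r(\cdot)$ and $\tilde r(\cdot)$, and suppose that $\Var_Q(C)\le3Bn$. Put
\[
X=\sum_t\sum_{k\in\cB(t)}\kl\big(r_k(t),\tilde r_k(t)\big),\qquad \xi=\E_P[\min\{X,1\}],\qquad Y=C-\E_Q[C].
\]
Then $|\E_P[Y]|\le3B+12n\xi$ and $\E_P[Y^2]\le6Bn+12n^2\xi$.
\end{lemma}

\begin{remark}
Both lemmas are proved in Appendix~\ref{app:stable}. A total-variation estimate would give an error of order $n\sqrt\xi$, which leads only to $T^{2/3}$ regret for constant rates. The linear dependence on $\xi$ is what permits $\sqrt T$. Variance bounds for optimal centralized policies appear in~\cite{arlotto}. Combining variances with Hellinger distance is a known technique; see, for example,~\cite{foster}.
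\end{remark}

\section{The \textsc{Optimistic Team Requesting} Algorithm}\label{sec:alg}

\subsection{Design Principles}

\textsc{Optimistic Team Requesting} (\OTR) has three components.
\begin{compactenum}[(i)]
\item \textbf{Signaling through stamps:} ordinary requests carry short messages. The idea of implicit communication comes from multi-player bandits~\cite{sic,shi}.
\item \textbf{Optimistic team planning:} the clients execute an optimal policy for the most favorable plausible rates. Estimates are updated when a count doubles, as in~\cite{ucrl}.
\item \textbf{Monitoring at all scales:} new learners are inserted at random, and a reset occurs when they show that the past cost was too high. The schedule and its analysis are adapted from Wei and Luo~\cite{master}, who build on~\cite{adswitch}.
\end{compactenum}

If $T<JK/\rho$, then~\eqref{eq:tail} gives $H^\pi(T)\le T/\rho\le\rho^{-3/2}\sqrt{JKT}$ for every policy, and our upper bounds are trivial. We therefore assume $T\ge JK/\rho$. The parameters are
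\[
w=\kappa_1LB,\qquad G=\kappa_2JKL^3,\qquad D=Gw,\qquad n_i=2^iw,\qquad \ell_i=4^iD\quad(i\ge1),
\]
where $\kappa_1,\kappa_2$ are sufficiently large even integers depending only on $\bar r$.

\subsection{Implementation of the Design Principles}

\paragraph{Signaling}
One bit occupies $\lceil L/(\rho(1-\bar r))\rceil$ pairs of slots. In the first slot of a pair, clients sending $1$ request AN $1$, and all others request AN $2$. In the second slot, everyone requests AN $1$. The clients read $1$ if, in some pair, the stamp returned in the second slot equals the index of the first slot. They thus obtain the logical OR of the bits sent, unless no pair has coins $(1,0)$ at AN $1$. This exception has probability at most $e^{-L}$.

Initially, each client draws an $L$-bit name. Indices are then assigned in rounds. In each round, the clients without an index signal their presence and send their names bit by bit. A client leaves the round when it sends $0$ and reads $1$, and the survivor takes the next index. The procedure ends when no presence is signaled. If the names are distinct, it reveals $J$ and takes at most $(J+1)w\le D$ slots. Client $1$ becomes the \textit{leader}.

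\paragraph{Cells and frames}
The remaining time is divided into \textit{epochs} by resets. For each level $i\ge1$, the time after the start of an epoch is partitioned into consecutive \textit{cells} of length $\ell_i$. The leader marks the $q$-th cell of each level independently with probability $q^{-1/2}$. The \textit{owner} of a slot is the smallest marked cell containing it.

Each maximal run of slots with the same owner, of level $i$, is cut into \textit{frames} of length $n_i$, the last possibly shorter. All frame lengths are multiples of $2w$. A frame $f$ consists of a header of $w/2$ slots, a body of $b_f=|f|-w$ slots, and a trailer of $w/2$ slots. In the header, the leader announces the level, the number $|f|/w$, and whether a new epoch begins. A completed marked cell is a union of frames, each owned by that cell or by one of its subcells.

\paragraph{Planning}
Each cell keeps its own public record $(N_k,\hat r_k)_{k\in[K]}$, initially with $N_k=0$. Its \textit{box} consists of all $r\in[\rho,\bar r]^K$ such that
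\begin{equation}\label{eq:box}
\big|\sqrt{r_k}-\sqrt{\hat r_k}\big|\le3\sqrt{L/N_k}+2\sqrt{K/\ell_i}\qquad\text{whenever }N_k>0.
\end{equation}
Before a body, all clients select the same minimizer $\tilde r$ of $v_r(b_f)$ over the owner's box. They execute the same deterministic policy attaining $\tilde v_f=v_{\tilde r}(b_f)$. Ties are broken by a fixed rule. We call this the \textit{exact planner}.

\paragraph{Reporting}
Over the bodies owned by a given cell, client $j$ counts its requests $N_{jk}$ to AN $k$ and the number $F_{jk}$ of these that return the current slot as their stamp. The clients speak in cyclic order in the trailers of that cell, one client per trailer. The speaker reports two items:
\begin{compactenum}[(i)]
\item its total contribution so far to the restarted costs $C_f$ of the cell's bodies;
\item the triple $(k,N_{jk},F_{jk})$ for the smallest $k$ with $N_{jk}\ge\max\{1,2N_k\}$, if there is one.
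\end{compactenum}
After a triple is reported, $N_k$ becomes $N_{jk}$, and $\hat r_k$ becomes the point of $[\rho,\bar r]$ nearest to $F_{jk}/N_{jk}$. The first item is a multiple of $1/(JB)$, so every message has $\cO(L)$ bits. We choose $\kappa_1$ so that each message fits in $w/2$ slots.

\paragraph{Resetting}
Each frame receives a \textit{charge} of $10w$. The first frame owned by a level-$i$ cell receives an additional charge of $Gn_i$. Let $e(I)$ be the total charge of the frames in $I$. For a completed marked cell $z$, define
\[
U_z=\frac1{|z|}\Big(\sum_{f\subseteq z}\tilde v_f+e(z)\Big).
\]
Let $U$ be the minimum of $1$ and all values $U_z$ obtained in the current epoch. Let $\hat C$ be the sum of the latest cost reports over all clients and all cells of the epoch. After each frame, with $I$ the elapsed part of the epoch, the leader resets if
\begin{equation}\label{eq:test}
\hat C>U|I|+e(I).
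\end{equation}

\subsection{Complete Algorithm Description}

\begin{algorithm}[htbp]
\caption{\textsc{Optimistic Team Requesting} (\OTR)}
\label{alg:otr}
\begin{algorithmic}[1]
\STATE Assign the client indices, determine $J$, and start an epoch
\WHILE{slot $T$ has not been reached}
\STATE If an epoch is starting, clear all records, set $U=1$, and let the leader draw new marks
\STATE \textit{Header:} the leader announces the next frame
\STATE \textit{Body:} all clients plan with the owner's box and execute the plan
\STATE \textit{Trailer:} one client reports, and the owner's record is updated
\STATE The leader updates $U$ using the marked cells that have just ended
\STATE If~\eqref{eq:test} holds, start a new epoch
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:otr} collects these steps. It can also be run with a \textit{fast planner}. This planner takes $\tilde r$ to be the upper corner of the box and finds $m$ attaining $\Phi(\tilde r)$. It rotates over the $m$ ANs with the largest $\tilde r_k$ and sets $\tilde v_f=b_f\Phi(\tilde r)/B$. It needs $\cO(K\log K)$ arithmetic operations per frame.

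\section{Preliminaries: Measures of Change}\label{sec:prelim}

\begin{definition}[Abrupt and gradual changes]
A rate sequence has \textit{type} $(S,V)$ if there is a set $\mathcal T\subseteq[T-1]$ with $|\mathcal T|\le S$ such that
\[
\sum_{t\in[T-1]\setminus\mathcal T}\ \max_k|r_k(t+1)-r_k(t)|\le V.
\]
\end{definition}

This combines a count of change points with the variation budget of~\cite{besbes}.

\begin{definition}[Calm intervals]
An interval $I$ is \textit{calm} if $|\sqrt{r_k(s)}-\sqrt{r_k(t)}|\le\sqrt{K/|I|}$ for all $k$ and all $s,t\in I$. Let $M$ be the least number of calm intervals that partition $[T]$.
\end{definition}

Every subinterval of a calm interval is calm.

\begin{lemma}\label{lem:M}
A sequence of type $(S,V)$ satisfies $M\le S+1+(V^2T/(\rho K))^{1/3}$.
\end{lemma}

\begin{proof}
Choose maximal calm intervals from left to right. Discard the last one and those that meet $\mathcal T$. Each remaining interval $I$ ceases to be calm when one slot is added. Therefore
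\[
V_I:=\sum_{t\in I}\max_k|r_k(t+1)-r_k(t)|\ge2\sqrt\rho\,\sqrt{K/(|I|+1)}\ge\sqrt{\rho K/|I|}.
\]
Thus $1\le V_I^{2/3}|I|^{1/3}(\rho K)^{-1/3}$. Sum over these intervals and apply H\"older's inequality.
\end{proof}

\section{Minimax Optimality}\label{sec:main}

Define
\[
\Psi=\rho^{-3/2}\sqrt{K(S+1)T}+\rho^{-5/3}(KV)^{1/3}T^{2/3}.
\]

\begin{theorem}[Regret against the exact optimum]\label{th:upper}
Suppose that Assumption~\ref{as:rates} holds and $T\ge2$. For all $S$ and $V$ and every rate sequence of type $(S,V)$, \OTR{} with the exact planner satisfies
\[
R^{\OTR}(T)\lesssim\rho^{-3/2}\sqrt{JKMT}\,(\ln T)^8\lesssim\sqrt J\,\Psi\,(\ln T)^8 .
\]
\end{theorem}

\noindent\textit{Roadmap} (the proof is in Appendix~\ref{app:upper}).
\begin{compactenum}[(i)]
\item The benchmark is at least $B\sum_t\alpha(r(t))$, up to the allowed error.
\item Optimism and Lemma~\ref{lem:transfer} rule out a reset while the epoch is calm. Hence there are at most $M$ epochs.
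\item The reset test bounds the cost of an epoch in terms of $U$. The random marks ensure that $U$ is much larger than $\alpha(r(t))$ on only a few slots.
\end{compactenum}

\begin{theorem}[Efficient planning]\label{th:fast}
Under the same conditions, \OTR{} with the fast planner satisfies
\[
H^{\OTR}(T)\le\min\Big\{\frac32H^*(T),\ H^*(T)+\frac{\bar m-1}2T\Big\}+\cO\big(\sqrt J\,\Psi\,(\ln T)^8\big).
\]
\end{theorem}

Appendix~\ref{app:fast} proves this by replacing $\alpha$ with $\Phi/B$ in the preceding argument.

\begin{theorem}[Lower bound]\label{th:lower}
For each $J\ge1$ there are constants $\epsilon_J,C_J>0$ with the following property. Let $K>J$ and $\rho\le1/(64J^2)$, and put
\[
M_0=\max\big\{S+1,\ \lfloor(V^2T/(\rho K))^{1/3}\rfloor\big\}.
\]
If $T\ge C_JM_0K/\rho$, then every decentralized policy $\pi$ has $R^\pi(T)\ge\epsilon_J\Psi$ on some sequence of type $(S,V)$ with rates in $[\rho,2\rho]$.
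\end{theorem}

\noindent\textit{Roadmap} (the proof is in Appendix~\ref{app:lower}).
\begin{compactenum}[(i)]
\item Each time segment has $J$ equally good ANs, one of which is hidden. Theorem~\ref{th:age} identifies the optimal age for such rates.
\item The standard testing argument~\cite{exp3,besbes} shows that the busy set is often wrong.
\item A refinement of the tail bound in Theorem~\ref{th:age} converts wrong busy sets into excess age.
\end{compactenum}

\begin{remark}
For fixed $J,K,\rho$, the average age of \OTR{} with the exact planner approaches the optimum whenever $S+V\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$. If the rates drift by at most $T^{-d}$ per slot between abrupt changes, the regret is $\tilde{\cO}(\sqrt{(S+1)T}+T^{1-d/3})$. These are the exponents obtained in~\cite{source} for the single-client surrogate. The lower bound holds even for learners that know $S$ and $V$.
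\end{remark}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:ages} evaluates the formulas of Section~\ref{sec:team} and~\eqref{eq:rotation}; it involves no simulation. The first two rows are the scenarios of~\cite{source}. In the second, a fixed alternating schedule already beats the myopic oracle. In the third, the oracle breaks ties by index.

\begin{table}[htbp]
\centering
\caption{Long-run average AoI}
\label{tab:ages}
\begin{tabular}{ccccc}
\toprule
$J$ & Rates & Myopic oracle & Rotation & Lower bound $\sum_n\lambda_n$\\
\midrule
2 & $(0.7,0.4,0.1)$ & $1.429$ & $1.429$ $(m=1)$ & $1.366$\\
2 & $(0.5,0.4,0.3)$ & $2.000$ & $1.786$ $(m=2)$ & $1.714$\\
3 & $(0.1,0.1,0.1)$ & $10.000$ & $4.590$ $(m=3)$ & $4.590$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Clients that interact only through shared caches can track the optimal decentralized policy under unknown abrupt and gradual changes. For a fixed number of clients, they can do so at the minimax rate. The optimum can be far better than the myopic benchmark, and a rotation always comes within a factor $3/2$ of it.

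Three questions remain open: (i) whether the exact optimum can be tracked with efficient computation; (ii) how the minimax regret depends on $J$; and (iii) whether Theorem~\ref{th:upper} extends to ANs with rate zero or to benchmarks that may skip requests.

\appendices

\section{Proof of Theorem~\ref{th:age}}\label{app:age}

\subsection{The tail bound}

We first allow arbitrary rate sequences, for later use. Fix a client $j$ and a window $(t-n,t]$, and condition on $\cF_{t-n}$. Let $k_{t-n+1},\dots,k_t$ be the requests that this client would make if each AN $k$ kept returning the stamp $\sigma_k(t-n)$. Since the policy is decentralized, this path is $\cF_{t-n}$-measurable. For $u$ in the window, put
\[
\mathcal R_u=\{k_u,\dots,k_t\},\qquad p_u=\prod_{k\in\mathcal R_u\cap\cB(u)}(1-r_k(u)).
\]
Let $\cE$ be the event that $\gamma_k(u)=0$ for all $u$ in the window and all $k\in\mathcal R_u\cap\cB(u)$.

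The AN $k_u$ belongs to $\mathcal R_{u'}$ for every $u'\le u$ in the window. On $\cE$, it therefore does not refresh during $(t-n,u]$. By induction, the client follows the path above and receives only old stamps. Thus $\cE$ implies $h_j(t)>n$.

The number $p_u$ is $\cF_{u-1}$-measurable, and it is the conditional probability that slot $u$ meets the requirement of $\cE$. Successive conditioning gives
\begin{equation}\label{eq:identity}
\E\Big[\mathbf 1_{\cE}\prod_{u=t-n+1}^t p_u^{-1}\Big]=1.
\end{equation}
Moreover, $|\mathcal R_u\cap\cB(u)|\le\min\{t-u+1,\bar m\}$. For constant rates this gives $\prod_up_u\ge\lambda_n$, so $\Pr(\cE)\ge\lambda_n$. This proves (i).

\subsection{Rotations}

Consider the rotation over ANs $1,\dots,m$, all of which are always busy. Let $d_k\in\{0,\dots,m-1\}$ be the time since client $j$ last visited AN $k$, with the schedule extended periodically into the past. The event $h_j(t)>n$ occurs exactly when no AN $k$ refreshes in $(t-n,t-d_k]$. Hence
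\begin{equation}\label{eq:rotation}
\Pr(h_j(t)>n)=\prod_{k=1}^m(1-r_k)^{(n-d_k)^+}\qquad(n\le t).
\end{equation}
The $d_k$ are distinct, so $\sum_k(n-d_k)^+=\sum_{s=1}^n\min\{s,m\}$. This proves (ii).

For general rates, let $\bar d$ be the average of the $d_k$ with weights $\ln(1-r_k)/\ln q_m$. Convexity of the positive part gives
\[
\E[h_j(t)]\le\psi(\bar d),\qquad\text{where }\psi(d)=\sum_{n\ge0}q_m^{(n-d)^+}.
\]
The function $\psi$ equals $d+1/(1-q_m)$ at nonnegative integers and is convex between consecutive integers. It is therefore at most $d+1/(1-q_m)$ for all $d\ge0$. Over any $m$ consecutive slots, $\bar d$ has average $(m-1)/2$. Consequently,
\begin{equation}\label{eq:period}
\frac1m\sum_{t=s+1}^{s+m}\E[h_j(t)]\le\frac{m-1}2+\frac1{1-q_m}.
\end{equation}
This proves the upper bound in (iii).

\subsection{Comparing the bounds}

Part (i) gives $A^*(r)\ge\sum_n\lambda_n\ge\sum_nq_{\bar m}^n=1/(1-q_{\bar m})$. Next put $x=2\Phi(r)\ge2$. For an integer $1\le s\le x-1$ and $m=\min\{s,\bar m\}$, the definition of $\Phi$ gives $1/(1-q_m)\ge(x-s+1)/2$. Equivalently, $q_m\ge(x-s-1)/(x-s+1)$. Multiplying these inequalities, we obtain
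\[
\lambda_n\ge\frac{(x-n)(x-n-1)}{x(x-1)}\qquad(0\le n\le\lfloor x\rfloor-1).
\]
The function $\varphi(y)=y^3-y$ satisfies $\varphi(y)-\varphi(y-1)=3y(y-1)$ and is nonpositive on $[0,1]$. Therefore
\[
\sum_{n\ge0}\lambda_n\ge\frac{\varphi(x)-\varphi(x-\lfloor x\rfloor)}{3x(x-1)}\ge\frac{x+1}3 .
\]
This completes the proof. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:variance} and~\ref{lem:transfer}}\label{app:stable}

\subsection{Proof of Lemma~\ref{lem:variance}}

(i) Given $\cF_s$, the seed, the clients' past observations, and the stamps $\sigma_k(s)$ are constants. A client that sees only the clipped stamp $\max\{\sigma_k(t),s\}$ can recover the true one: if the clipped stamp is $s$, the true stamp is $\sigma_k(s)$. The continuation is thus a deterministic decentralized policy for the restarted problem. Its expected cost is at least $v(I)$.

(ii) For $s\le s'<t$ we have $c_{s'}(t)\le c_s(t)$, with equality once $t\ge s'+B$. The inequality and part (i) give $v(I\cup I')\ge v(I)+v(I')$. Concatenating optimal policies gives $v(I\cup I')\le v(I)+v(I')+B$. Thus $v_r(n)$ is superadditive and $v_r(n)+B$ is subadditive. Fekete's lemma yields~\eqref{eq:fekete}.

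(iii) Run an optimal policy on $I=(s,u]$. For $t\in I$, let
\[
Z_t=\E\Big[\sum_{t<t'\le u}c_s(t')\,\Big|\,\cF_t\Big]-v((t,u]).
\]
Part (i) gives $Z_t\ge0$. The policy has expected cost at least $v((s,t])$ up to time $t$. Its optimality and part (ii) therefore imply
\[
\E[Z_t]\le v(I)-v((s,t])-v((t,u])\le B.
\]
Since $c_s(t)\in[0,1]$ is $\cF_t$-measurable,
\[
\Cov\Big(c_s(t),\sum_{t<t'\le u}c_s(t')\Big)=\Cov(c_s(t),Z_t)\le\E[c_s(t)Z_t]\le B.
\]
Summing over $t$ gives $\Var(C)\le|I|/4+2B|I|\le3B|I|$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:transfer}}

Write $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, where the sum is over traces. This quantity is at most the $\ell^1$ distance and at most the relative entropy.

Let $\tau$ be the first slot at which the partial sum defining $X$ exceeds $1$. The event $\tau=t$ is determined before slot $t$. Let $P'$ use the rates $r$ before $\tau$ and the rates $\tilde r$ from $\tau$ onward. Coupling $P$ and $P'$ until $\tau$ gives $d^2(P,P')\le2P(X>1)\le2\xi$. The chain rule gives $d^2(P',Q)\le\mathrm{KL}(P'\|Q)\le\xi$. By the triangle inequality, $d^2:=d^2(P,Q)\le6\xi$.

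Now $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$, while $\E_Q[Y]=0$ and $|Y|\le n$. The Cauchy--Schwarz inequality gives
\[
|\E_P[Y]|\le2\sqrt{3Bn}\,d+nd^2\le3B+2nd^2.
\]
Similarly, $P\le2Q+2(\sqrt P-\sqrt Q)^2$ gives $\E_P[Y^2]\le6Bn+2n^2d^2$. \hfill$\square$

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix a partition of $[T]$ into calm intervals $I_1,\dots,I_M$, and put $\alpha_m=\min_{t\in I_m}\alpha(r(t))$. We use the estimate
\begin{equation}\label{eq:kl}
\kl(p,q)\lesssim L(\sqrt p-\sqrt q)^2\qquad(p,q\in[\rho,\bar r]).
\end{equation}
For $p\le4q$, it follows from $\kl(p,q)\le(p-q)^2/(q(1-q))$. For $p>4q$, it follows from $\kl(p,q)\le p\ln(1/\rho)$, $p\le4(\sqrt p-\sqrt q)^2$, and $1/\rho\le T$.

\subsection{Bounding the benchmark}

Let $I$ be calm, let $r^\circ$ be the rate vector of any slot of $I$, and let $I'\subseteq I$ be an interval of length $n$. Apply Lemma~\ref{lem:transfer} to a policy attaining $v(I')$. Take $Q$ to be its true law and $P$ its law under the constant rates $r^\circ$. By~\eqref{eq:kl}, $X\lesssim nJKL/|I|$. Since $\E_P[C]\ge v_{r^\circ}(n)\ge n\alpha(r^\circ)-B$, we obtain
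\begin{equation}\label{eq:frozen}
v(I')\ge n\alpha(r^\circ)-4B-\cO\big(JKLn^2/|I|\big).
\end{equation}

If $|I|\ge D$, cut $I$ into pieces of length $\lceil w\sqrt{|I|/D}\rceil$, the last possibly shorter. There are at most $\sqrt{D|I|}/w+1$ pieces. Sum~\eqref{eq:frozen} over them, and use superadditivity, $B\le w$, and $JKLw\le D$. This gives
\[
v(I)\ge|I|\alpha(r^\circ)-\cO\big(\sqrt{D|I|}\big).
\]
For $|I|<D$, this is trivial because $\alpha\le1$. Choose $r^\circ$ to maximize $\alpha$ on each $I_m$, and sum over $m$. Lemma~\ref{lem:variance} yields
\begin{equation}\label{eq:benchmark}
H^*(T)/B\ge v([T])\ge\sum_{t=1}^T\alpha(r(t))-\cO\big(\sqrt{DMT}\big).
\end{equation}

\subsection{The good event}

Outside an event of probability $Te^{-L}+J^22^{-L}\lesssim1/T$, the names are distinct and all bits are read correctly. It thus suffices to analyze an ideal execution in which the names are distinct and messages always arrive. We regard the marks as drawn in advance for every possible starting time of an epoch.

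The first cell of every level is marked. Therefore a cell of level $i\ge2$ can own a slot only after $\ell_i/4$ slots of the epoch have elapsed. In particular, only levels $i\le L$ occur.

For a frame $f$ ending by time $T$, condition on the history before its body. Let $X_f,\xi_f,Y_f$ be the quantities of Lemma~\ref{lem:transfer}, with $P$ given by the true rates and $Q$ by the planned rates $\tilde r$. The variance hypothesis holds by Lemma~\ref{lem:variance}(iii), and $Y_f=C_f-\tilde v_f$.

\begin{lemma}\label{lem:good}
With probability $1-\cO(1/T)$, the following hold up to time $T$.
\begin{compactenum}[(i)]
\item Every pair of counts $(N_{jk},F_{jk})$ satisfies $|\sqrt{F_{jk}}-\sqrt\mu|\le3\sqrt L$, where $\mu$ is the sum of $r_k(t)$ over the counted requests.
\item For every cell of level $i$ and every $u$, the first $u$ frames that it owns satisfy
\[
\sum_f\xi_f\le2\sum_f\min\{X_f,1\}+2L,\qquad \sum_fY_f\le9Bu+n_i\Big(24\sum_f\xi_f+L\Big).
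\]
\item Any $x$ consecutive cells of one level include at most $2L\sqrt x$ marked cells.
\item Fix an epoch start $s$, a time $t>s$, a level $i$, and $m_0\in[M]$. Consider the level-$i$ cells contained in some $(s,t]\cap I_m$ with $\alpha_m\le\alpha_{m_0}$. If there are at least $L\sqrt{(t-s)/\ell_i}$ of them, then one is marked.
\end{compactenum}
\end{lemma}

\begin{proof}
A nonnegative supermartingale started at $1$ exceeds $e^L$ with probability at most $e^{-L}$. We index the at most $T$ owners by the order of their first frames.

(i) For $|\eta|\le1$, the process $\exp(\eta(F_{jk}-\mu)-\eta^2\mu)$ is a supermartingale. Taking $\eta=\pm2^{-u}$ for $0\le u\le L$ gives $|F_{jk}-\mu|\le2^{-u}\mu+2^uL$ for all these $u$. If $\mu\le L$, take $u=0$ to get $|\sqrt{F_{jk}}-\sqrt\mu|\le\sqrt{2L}$. Otherwise, take $2^{-u}$ between $\frac12\sqrt{L/\mu}$ and $\sqrt{L/\mu}$. Then $|F_{jk}-\mu|\le3\sqrt{\mu L}$, and division by $\sqrt\mu$ gives the claim.

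(ii) We use $e^{-x}\le1-x/2$ on $[0,1]$ and $e^y\le1+y+y^2$ on $[-1,1]$. Conditionally on the past, these inequalities and Lemma~\ref{lem:transfer} give
\[
\E\big[e^{-\min\{X_f,1\}}\big]\le e^{-\xi_f/2},\qquad \E\big[e^{Y_f/n_i}\big]\le e^{9B/n_i+24\xi_f}.
\]
The two corresponding supermartingales give the two inequalities.

(iii) The number of marks is a sum of independent indicators with mean at most $2\sqrt x$. By the Chernoff bound, it exceeds $4\sqrt x+L$ with probability at most $e^{-L}$. Since $L\ge4$, this threshold is at most $2L\sqrt x$.

(iv) The family of cells is deterministic, and each member is marked independently with probability at least $\sqrt{\ell_i/(t-s)}$. The probability that none is marked is at most $e^{-L}$.

There are $\cO(LT^3)$ events in total, and $e^{-L}\le T^{-6}$.
\end{proof}

We work on this event until the final step of the proof.

\subsection{Estimation within one cell}

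Let $\omega_k$ be the width of coordinate $k$ of the current box, measured on the square-root scale. For a frame $f$, let $W_f=\sum_t\sum_{k\in\cB(t)}\omega_k^2$, where $t$ ranges over its body.

\begin{lemma}\label{lem:width}
The frames owned by a cell of level $i$ satisfy $\sum_f\min\{W_f,1\}\lesssim JKL^2$. Suppose in addition that its frames so far lie in a calm interval $I$ with $|I|\ge\ell_i/4$. Then each of its boxes so far contains $r(t)$ for every $t\in I$, and $\sum_f\xi_f\lesssim JKL^3$. The implied constants do not depend on $\kappa_2$.
\end{lemma}

\begin{proof}
Call a frame \textit{quiet} if $N_{jk}<\max\{1,2N_k\}$ for all $j,k$ at the end of its body. If a frame is not quiet, some client has a triple to report. Within the next $J$ trailers of this cell, either that client or an earlier speaker updates the record, unless the cell runs out of frames. Each update at least doubles some $N_k$ or makes it positive, so there are at most $KL$ updates. Hence at most $J(KL+1)$ frames are not quiet.

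Suppose that the $\nu$-th request of client $j$ to AN $k$ occurs in a quiet frame. Then $\nu<2N_k$, and~\eqref{eq:box} gives $\omega_k^2\lesssim L/\nu+K/\ell_i$. The cell has at most $J\ell_i$ requests. Summing over $j,k,\nu$ shows that the quiet frames contribute $\cO(JKL^2)$ to $\sum_fW_f$. This proves the first claim.

For the second claim, each recorded $\sqrt{\hat r_k}$ is within $3\sqrt{L/N_k}$ of $\sqrt{\mu/N_k}$ by Lemma~\ref{lem:good}(i). The number $\mu/N_k$ is an average of rates from $I$. Its square root is therefore within $\sqrt{K/|I|}\le2\sqrt{K/\ell_i}$ of $\sqrt{r_k(t)}$ for every $t\in I$. Thus the box contains $r(t)$. Now~\eqref{eq:kl} gives $X_f\lesssim LW_f$, and Lemma~\ref{lem:good}(ii) completes the proof.
\end{proof}

\subsection{No reset occurs in a calm epoch}\label{app:noreset}

Suppose that the elapsed part $I$ of an epoch is calm at the end of a frame. If $|I|<D$, then $\hat C\le|I|<Gn_1\le e(I)$, and there is no reset. Otherwise, every owner in $I$ has $\ell_i\le4|I|$, so Lemma~\ref{lem:width} applies to all of them. Let $r^\circ$ be the rate vector of any slot of $I$.

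Every box contains $r^\circ$. The choice of $\tilde r$ and~\eqref{eq:fekete} therefore give
\begin{equation}\label{eq:optimism}
\tilde v_f\le|f|\,\alpha(r^\circ).
\end{equation}
For large $\kappa_2$, each owner satisfies $24\sum_f\xi_f+L\le G$. Summing Lemma~\ref{lem:good}(ii) over the owners and using $B\le w$, we get
\begin{equation}\label{eq:cost}
\hat C\le\sum_{f\subseteq I}C_f\le\sum_{f\subseteq I}\tilde v_f+e(I).
\end{equation}

Next, the conditional mean of $C_f$ is at least the optimal value $v$ of its body. Lemma~\ref{lem:transfer} and~\eqref{eq:frozen} imply, for a frame of level $i$, that
\[
\tilde v_f\ge|f|\,\alpha(r^\circ)-w-7B-n_i\big(12\xi_f+\cO(JKL\,b_f/|I|)\big).
\]
For large $\kappa_2$, the last term sums to at most $Gn_i$ over the frames of one owner. Also $w+7B\le10w$. Every owner of a frame in a completed marked cell $z$ is contained in $z$, so its additional charge is included in $e(z)$. Hence
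\begin{equation}\label{eq:sound}
U_z\ge\alpha(r^\circ).
\end{equation}

Since $\alpha\le1$, it follows that $U\ge\alpha(r^\circ)$. Together with~\eqref{eq:optimism} and~\eqref{eq:cost}, this gives $\hat C\le U|I|+e(I)$, so there is no reset. An epoch that ends in a reset must therefore contain both slots at a boundary between two intervals $I_m$. Thus there are at most $M$ epochs.

\subsection{Bounding the charges}

Let $I$ be a completed marked cell, or the elapsed part of an epoch with $|I|\ge D$. Every owner in $I$ has $\ell_i\le4|I|$. At each such level, $I$ meets at most $\lceil|I|/\ell_i\rceil\le5|I|/\ell_i$ cells. By Lemma~\ref{lem:good}(iii), there are $\cO(L\sqrt{|I|/\ell_i})$ owners of that level.

An owner has at most $\ell_i/n_i=2^iG$ frames of full length. Their charges, together with its additional charge, total at most $11\cdot2^iD=11\sqrt{D\ell_i}$. When the owner changes, either the old owner ends or the new owner begins. The number of runs, and hence of short frames, is therefore at most three times the number of owners. Summing over the levels gives
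\begin{equation}\label{eq:charges}
e(I)\le\beta\sqrt{D|I|}
\end{equation}
for a fixed number $\beta$ with $1\le\beta\lesssim L^2$.

Now let $z\subseteq I_m$ be a completed marked cell of level $i$. Lemma~\ref{lem:width} applies to each owner inside $z$, with the calm interval $I_m$. Thus~\eqref{eq:optimism} holds on $z$ for every rate vector $r^\circ$ from $I_m$. Since $\sqrt{D/\ell_i}=2^{-i}$, we obtain from~\eqref{eq:charges} that
\begin{equation}\label{eq:probe}
U_z\le\alpha_m+\beta2^{-i}.
\end{equation}

\subsection{Bounding the cost of one epoch}

Consider an epoch of length $\Lambda$, truncated at $T$ if necessary. Its last frame costs at most $2\sqrt{D\Lambda}$. Indeed, at level $1$ its length is at most $\min\{D,\Lambda\}$. At a level $i\ge2$, we have $n_i\le\sqrt{D\ell_i}$ and $\ell_i\le4\Lambda$.

Let $I$ be the epoch without its last frame, and put $x_m=|I\cap I_m|$. If $|I|<D$, its cost is at most $\sqrt{D\Lambda}$. Suppose therefore that $|I|\ge D$.

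The actual cost $\sum_{t\in f}c_0(t)$ of a frame is at most $C_f+B+w$. In a cell of level $i$, each client has fewer than $J$ unreported frames and contributes at most $n_i/J$ to each. The unreported cost of that cell is thus at most $Jn_i\le Gn_i$. There was no reset at the end of $I$. With $U$ evaluated at that time, we get
\begin{equation}\label{eq:epoch}
\sum_{t\in I}c_0(t)\le\hat C+e(I)\le\sum_mx_m\alpha_m+\sum_mx_m(U-\alpha_m)^++2e(I).
\end{equation}

To bound the middle sum, assign to each $m$ with $U>\alpha_m$ the smallest level $i\ge1$ such that $\beta2^{-i}<U-\alpha_m$. Then $U-\alpha_m\le2\beta2^{-i}$; for $i=1$ this uses $U\le1\le\beta$. There are two cases.

\begin{compactenum}[(i)]
\item If $x_m<4\ell_i$, then
\[
x_m(U-\alpha_m)\le\sqrt{4\ell_ix_m}\cdot2\beta2^{-i}=4\beta\sqrt{Dx_m}.
\]
\item If $x_m\ge4\ell_i$, then $I\cap I_m$ contains at least $x_m/(2\ell_i)$ cells of level $i$. By~\eqref{eq:probe} and the definition of $U$, no level-$i$ cell inside any $I\cap I_{m'}$ with $\alpha_{m'}<U-\beta2^{-i}$ is marked. By Lemma~\ref{lem:good}(iv), there are fewer than $L\sqrt{|I|/\ell_i}$ such cells. The indices $m$ that fall in this case at level $i$ therefore satisfy $\sum x_m\le2L\sqrt{\ell_i|I|}$. Together they contribute at most $4\beta L\sqrt{D|I|}$.
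\end{compactenum}

At most $L$ levels occur in case (ii). Combining these bounds with~\eqref{eq:charges} and~\eqref{eq:epoch}, the cost of the epoch is at most
\[
\sum_mx_m\alpha_m+\cO\Big(L^2\sum_m\sqrt{Dx_m}+L^4\sqrt{D\Lambda}\Big).
\]

\subsection{Final regret bound}

There are at most $M$ epochs, and they have at most $2M$ nonempty intersections with the intervals $I_m$. The initial assignment of indices costs at most $\min\{D,T\}\le\sqrt{DT}$. The complement of the good event contributes $\cO(1)$ in expectation. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:total}
\E\Big[\sum_{t=1}^Tc_0(t)\Big]\le\sum_{t=1}^T\alpha(r(t))+\cO\big(L^4\sqrt{DMT}\big).
\end{equation}

By~\eqref{eq:tail}, $\E[(h_j(t)-B)^+]\le e^{-L}/\rho\le1/T$. Hence $H^{\OTR}(T)\le B\,\E[\sum_tc_0(t)]+1$. Combining this with~\eqref{eq:total} and~\eqref{eq:benchmark}, and using $B\lesssim L/\rho$ and $D\lesssim JKL^5/\rho$, we obtain
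\[
R^{\OTR}(T)\lesssim BL^4\sqrt{DMT}\lesssim L^8\rho^{-3/2}\sqrt{JKMT}.
\]
Lemma~\ref{lem:M} completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{th:fast}}\label{app:fast}

The proof of~\eqref{eq:total} used the planner only through the variance hypothesis of Lemma~\ref{lem:transfer} and the inequalities~\eqref{eq:optimism}--\eqref{eq:sound}. We verify these for the fast planner, with $\alpha$ replaced by $\alpha'=\Phi/B\in[0,1]$.

Under a rotation, $c_s(t)$ depends only on the coins of the last $B$ slots. Therefore $\Var_Q(C_f)\le(2B-1)b_f/4\le3Bb_f$. The function $\Phi$ is nonincreasing in each rate, which gives~\eqref{eq:optimism}. The chosen $m$ satisfies $m-1\le2\Phi(\tilde r)\le2/\rho\le B$. Splitting the body into periods and using~\eqref{eq:period} gives $\E_Q[C_f]\le\tilde v_f+B$. Since $9B+B\le10w$, inequality~\eqref{eq:cost} still holds.

It remains to verify~\eqref{eq:sound}. Let $p(r)=1-\prod_k(1-r_k)$, with the product taken over the chosen ANs. As a function of their coordinates $\sqrt{r_k}$, the quantity $\sqrt p$ has squared gradient norm
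\[
\frac1p\sum_kr_k\prod_{k'\ne k}(1-r_{k'})^2\le1,
\]
because the sum is at most the probability of exactly one refresh. Both $r^\circ$ and $\tilde r$ lie in the box, and all chosen ANs are busy throughout the body. Hence $|\sqrt{p(r^\circ)}-\sqrt{p(\tilde r)}|\le\sqrt{W_f/b_f}$. Since $p\ge\rho\ge1/B$,
\[
\Phi(r^\circ)-\Phi(\tilde r)\le\frac1{p(r^\circ)}-\frac1{p(\tilde r)}\le2B^{3/2}\sqrt{W_f/b_f}.
\]
It follows that
\[
b_f\alpha'(r^\circ)-\tilde v_f\le\min\big\{b_f,\ 2\sqrt{Bb_fW_f}\big\}\le B+n_i\min\{W_f,1\}.
\]
By Lemma~\ref{lem:width}, the charges cover these errors and the $w$ signaling slots of each frame when $\kappa_2$ is large. This proves~\eqref{eq:sound}.

Thus~\eqref{eq:total} holds with $\alpha'$, and
\[
H^{\OTR}(T)\le\sum_{t=1}^T\Phi(r(t))+\cO\big(BL^4\sqrt{DMT}\big).
\]
Theorem~\ref{th:age} gives $\Phi\le\min\{\frac32A^*,\ A^*+\frac{\bar m-1}2\}$. By~\eqref{eq:tail}, $A^*(r)\le B\alpha(r)+1/T$. Hence~\eqref{eq:benchmark} gives $\sum_tA^*(r(t))\le H^*(T)+\cO(B\sqrt{DMT})$, and the theorem follows from Lemma~\ref{lem:M}. \hfill$\square$

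\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{The instances}

Split $[T]$ into $M_0$ segments, each of length at most $2T/M_0$. Put
\[
K'=K-J+1\ge\max\{2,K/J\},\qquad \Delta=\frac1{12}\sqrt{\frac{\rho K'M_0}{JT}}.
\]
For $C_J\ge1$ we have $\Delta\le\rho$. In each segment, draw $k^*$ independently and uniformly from $\{J,\dots,K\}$. The \textit{good} ANs $1,\dots,J-1,k^*$ have rate $\rho+\Delta$, and all others have rate $\rho$.

If $M_0=S+1$, there are at most $S$ changes. Otherwise, the total variation is at most $M_0\Delta\le M_0^{3/2}\sqrt{\rho K/T}\le V$. Every instance therefore has type $(S,V)$. Unless stated otherwise, probabilities below include the draw of the instance.

\subsection{Many slots are wrong}

Call a slot \textit{wrong} if its busy set is not the set of good ANs. Fix a segment, and condition on the policy's seed and on the draws in all other segments. Let $P_k$ be the law of the trace up to the end of the segment when $k^*=k$. Let $P_0$ be the law when ANs $J,\dots,K$ all have rate $\rho$ in this segment.

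Let $T_k$ be the number of slots of the segment in which AN $k$ is busy. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le2\Delta^2\E_{P_0}[T_k]/\rho$, and $\sum_kT_k\le2JT/M_0$. For a slot $t$ of the segment, the events $\cB(t)=\{1,\dots,J-1,k\}$ are disjoint for different $k$. The inequalities of Pinsker and Jensen yield
\begin{equation}\label{eq:wrong}
\Pr(t\text{ is wrong})\ge1-\frac1{K'}-\Delta\sqrt{\frac{2JT}{\rho K'M_0}}\ge\frac12-\frac{\sqrt2}{12}\ge\frac38 .
\end{equation}

\subsection{Wrong slots increase the age}

Let $\lambda_n=\prod_{s=1}^n(1-\rho-\Delta)^{\min\{s,J\}}$, and put $x=\lfloor1/(8J\rho)\rfloor\ge8J$. Fix a client $j$, a slot $t\ge x$, and $n\le t$. Consider the event $\cE$ and the numbers $p_u$ of Appendix~\ref{app:age}. Let $N$ count the wrong slots $u\in(t-n,t]$ with $t-u+1\ge J$.

We always have $p_u\ge(1-\rho-\Delta)^{\min\{t-u+1,J\}}$. In a wrong slot, at most $J$ ANs are busy, and at most $J-1$ of them are good. For a slot counted by $N$, the bound on $p_u$ therefore improves by the factor $(1-\rho)/(1-\rho-\Delta)\ge e^\Delta$. Identity~\eqref{eq:identity} gives
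\[
\lambda_n\le\E\big[\mathbf 1_{\cE}\,e^{-\Delta N}\big].
\]
In particular, $\Pr(h_j(t)>n)\ge\lambda_n$ for every $n\le t$.

Now let $J\le n\le x$. Then $\Delta N\le1$, and a union bound gives $\Pr(\cE^c)\le2\rho Jn\le1/4$. By~\eqref{eq:wrong}, each slot $u$ satisfies $\Pr(\cE\text{ holds and }u\text{ is wrong})\ge1/8$. Therefore
\[
\Pr(h_j(t)>n)-\lambda_n\ge\E\big[\mathbf 1_{\cE}(1-e^{-\Delta N})\big]\ge\frac\Delta2\E[\mathbf 1_{\cE}N]\ge\frac{\Delta(n-J+1)}{16}.
\]
Summing over $n$ and using $x\ge8J$, we obtain
\begin{equation}\label{eq:excess}
\E[h_j(t)]\ge\sum_{n=0}^t\lambda_n+\frac{\Delta x^2}{64}\qquad(t\ge x).
\end{equation}
For $t<x$, the same bound holds without its last term.

\subsection{Comparison with the benchmark}

A policy that knows the instance can rotate over the good ANs of each segment. Suppose that $t$ is the $y$-th slot of its segment. Then~\eqref{eq:rotation} gives $\Pr(h_j(t)>n)=\lambda_n$ for $n\le y$, since this event depends only on the last $n$ slots. For $n>y$ we use~\eqref{eq:tail}. Thus every instance satisfies
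\[
H^*(T)\le\sum_{t=1}^T\sum_{n=0}^t\lambda_n+\frac{M_0}{\rho^2}.
\]

We have $x\ge1/(16J\rho)$ and $T-x\ge T/2$. By~\eqref{eq:excess}, the regret averaged over the instances is at least
\[
\frac{T\Delta x^2}{128}-\frac{M_0}{\rho^2}\ge\epsilon'_J\,\rho^{-3/2}\sqrt{KM_0T}-\frac{M_0}{\rho^2}
\]
for some $\epsilon'_J>0$. The ratio of the two terms on the right is $\epsilon'_J\sqrt{\rho KT/M_0}\ge\epsilon'_J\sqrt{C_J}$, which exceeds $2$ for large $C_J$. Finally, $M_0\ge S+1$ and $M_0\ge\frac12(V^2T/(\rho K))^{1/3}$, so $\rho^{-3/2}\sqrt{KM_0T}\ge\Psi/3$. Some instance therefore has regret at least $\epsilon'_J\Psi/6$. \hfill$\square$

\end{document}
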